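# Doubly Exponential Bounds on Exact Invariants of Finite-State Tasks that Interact Only by Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

Sumners' reduction of fair stuttering refinement singles out systems of identical finite-state tasks that interact only through a pairwise blocking relation. Each such system has a number $k$, independent of the number of tasks, such that a state is reachable exactly when all its substates of at most $k$ tasks are reachable. We show that, for tasks with $m$ local states, the worst-case value of the least such $k$ lies between $2^{2^{\Omega(m)}}$ and $2^{2^{O(m\log m)}}$. The lower bound holds for starvation-free systems, and an exact pairwise description of their reachable states needs $2^{\Omega(m)}$ auxiliary bits per task. We also show that it is EXPSPACE-complete to decide whether a task-wise map sends the reachable states of one such system to reachable states of another, for all numbers of tasks.

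## 1 Introduction

A proof about many concurrent tasks becomes manageable when it can be carried out on a few tasks at a time. Sumners [1] gives such a reduction for fair stuttering refinement. He closes by considering tasks that have finitely many states, ignore their identifiers, and affect one another only by blocking. He observes that substates of reachable states are then reachable. He suggests that the special form of the reachable states restricts the possible invariants, which can be assembled from conditions on one task, two tasks, and so on. We ask how far this sequence must go before it describes the reachable states exactly, and call the answer the *arity* of the system.

Earlier work gives small bounds for related questions. These systems are a form of the conjunctively guarded protocols of Emerson and Kahlon [2]. For those protocols, $k+1$ processes suffice for next-free linear-time properties of $k$ processes, linearly many suffice for global deadlock, and local deadlock can need quadratically many [3, 4]. Invariants over $k$ tasks are studied in [5, 6]. Closure under substates does not by itself give a computable bound: lossy counter machines have the same closure, and their boundedness problem is undecidable [7].

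The closest results concern *sequential flows* [8], where tokens cross a network whose capacities change over time. A run of blocking tasks is such a flow, with capacity one for a step and unlimited capacity for waiting. Gimbert, Mascle and Totzke [9] bound a finite optimal flow by a single exponential in a polynomial of the network size. They also treat several terminals and regular constraints.

In this paper we show that exact reachability costs a second exponential. A target state prescribes how many tasks must end in each local state, and these tasks can be made to serve as memory. For systems with $m$ task states we prove the following.

- The arity is at most $2^{2^{O(m\log m)}}$, so the strongest invariant is computable (Theorem 4).
- The arity can be $2^{2^{\Omega(m)}}$, even when no task can starve. Adding $b$ auxiliary bits per task lowers this bound by a factor of at most $2^b$ (Theorem 7).
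- Containment of reachable states under a task-wise map is EXPSPACE-complete (Theorem 8).

The lower bound borrows repeated squaring from Lipton [10], and the familiar use of a conserved total to expose losses. The new difficulty is that a task can wait for other tasks to be absent but can never check that one is present. For the upper bound, Lemma 3 is a relative of the bound with regular constraints in [9], and its loop iteration follows the idea used there. We prove it directly and then apply an induction in the style of Rackoff [11].

We present the upper bound in two stages, then the example giving the lower bound, and finally the consequence for comparing two systems.

## 2 Preliminaries

A *system* $S$ consists of a set $Q$ of $m\ge2$ *t-states*, a set of initial t-states, and two binary relations `t-next` and `t-blok` on $Q$. This is the finite case of [1, Section 6], in which `t-init` ignores the key and `t-next` does not read the system state.

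A *state* is a finite multiset $x$ over $Q$, with one element for each task. We write $|x|$ for its size and $x(a)$ for the multiplicity of $a$. A *substate* is a submultiset. There is a step
$$y+a\ \to\ y+b$$
when `(t-next a b)` holds and `(t-blok a c)` fails for every $c$ occurring in $y$. A state is *reachable* if it can be reached from a state, of the same size, whose tasks are all in initial t-states.

In [1] a task may also block itself. This amounts to deleting the transitions out of self-blocking t-states, and our examples have no such t-states.

**Lemma 1.** *Every substate of a reachable state is reachable.*

*Proof.* Delete the unwanted tasks and their steps from the run. No remaining step becomes blocked. ∎

An unreachable state is *minimal* if all its proper substates are reachable. The *arity* of $S$ is the largest size of a minimal unreachable state, or $0$ if there is none.

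Consider the assertion that every substate of at most $k$ tasks is reachable. It is an inductive invariant, and it proves every true invariant that quantifies universally over $k$ tasks. The arity is the least $k$ for which this assertion describes exactly the reachable states.

For progress we use the notions of [1]. An infinite run repeatedly picks a task, which steps unless it is blocked. The run is *fair* if every task is picked infinitely often, and *valid* if every task steps infinitely often. A system is *starvation-free* if, for every number of tasks, all fair runs are valid.

## 3 Reduction of Runs to Summaries

Our first goal is to show that in any run, all but a bounded number of tasks travel between t-states that arbitrarily many tasks could travel between.

Fix a finite run with named tasks, and fix a set $X$ of $M$ of these tasks. The other tasks are *free*. For a set $Z$ of tasks, let $Z@t$ be the multiset of their t-states at time $t$.

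A relation $K\subseteq Q\times Q$ is *$q$-open* on the interval $[s,t]$ if
$$(X\cup Y)@s+a_1+\dots+a_h\ \to^*\ (X\cup Y)@t+b_1+\dots+b_h$$
for every set $Y$ of at most $q$ free tasks and every finite list of pairs $(a_1,b_1),\dots,(a_h,b_h)$ from $K$, with repetitions allowed. The steps used need not be those of the fixed run.

The relation $K$ *misses* a free task if the pair of its t-states at times $s$ and $t$ is not in $K$. A *$(q,f)$-summary* is a $q$-open relation that misses at most $f$ free tasks. A *rectangle* is a relation $A\times B$, possibly empty. We use two facts.

**Composition.** If $K$ and $K'$ are $(q,f)$- and $(q,f')$-summaries of adjacent intervals, their relational composition is a $(q,f+f')$-summary of the union. To see that it is open, choose an intermediate t-state for each listed pair. If either relation is a union of $r$ rectangles, so is the composition.

**Single steps.** For every $q$, a single step has a $(q,1)$-summary that is a union of $m$ rectangles. Take the pairs $(c,c)$ for which $c$ is the t-state of some task other than the one that moves. None of these t-states blocks the step, however many copies are present. If the moving task is outside $X\cup Y$, no step is needed.

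Composition alone lets the number of missed tasks grow with the length of the run. The next lemma stops this growth when the rectangles line up. Put
$$L=(M+m)^{2m}.$$

**Lemma 2.** *Let $1\le q,r\le m$ and $f\ge m^3$. Suppose that consecutive intervals $[t_{j-1},t_j]$, for $1\le j\le p$, have $(q,f)$-summaries*
$$K_j=\bigcup_{i=1}^r A_{j,i}\times B_{j,i},$$
*and that $B_{j,i}\cap A_{j+1,i}\neq\emptyset$ for all $i$ and all $j<p$. Then $[t_0,t_p]$ has a $\big(q-1,\ 3f(2L)^{m(m-1)}\big)$-summary.*

*Proof.* Call the given intervals *blocks*, and call a sequence of consecutive blocks a *stretch*. For $1\le j<p$ choose $\lambda_j(i)\in B_{j,i}\cap A_{j+1,i}$. We think of these t-states as forming lane $i$.

A free task has *colour $i$ in block $j$* if its pair of t-states for that block lies in $A_{j,i}\times B_{j,i}$. It *witnesses* $(i,i')$ in a stretch $J$ if it has colour $i$ in one block of $J$ and colour $i'$ in a later block of $J$. Let $E(J)$ be the set of pairs $(i,i')$ with $i\ne i'$ that have at least $m$ distinct witnesses in $J$. This set can only grow when $J$ is extended.

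We prove, by induction on $e=|E(J)|$, that $J$ has a $(q-1,\,3f(2L)^e)$-summary. This suffices because $e\le m(m-1)$.

A single block has its own summary. So let $J$ run from block $j_0$ to block $j_1>j_0$, and put
$$K_J=\bigcup\{A_{j_0,i}\times B_{j_1,i'} : i=i'\text{ or }(i,i')\in E(J)\}.$$
A task missed by $K_J$ either has no colour in one of the two end blocks, or witnesses a pair of distinct colours outside $E(J)$. Hence $K_J$ misses at most $2f+m^3\le3f$ tasks. If $e=0$, the lanes show that $K_J$ is contained in the composition of $K_{j_0},\dots,K_{j_1}$. It is then $q$-open, and we are done.

Suppose $e>0$. Repeatedly cut from the front of $J$ the shortest stretch $J'$ with $E(J')=E(J)$, for as long as one exists. Call these stretches *arches*.

*Case 1: there are at most $L+1$ arches.* An arch without its last block has a smaller set $E$, and so does the remainder of $J$. Thus $J$ consists of at most $L+2$ stretches covered by the induction hypothesis and at most $L+1$ single blocks. Since $L\ge16$, composing their summaries misses at most
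$$(L+2)\cdot3f(2L)^{e-1}+(L+1)f\ \le\ 3f(2L)^e$$
tasks.

*Case 2: there are at least $L+2$ arches.* We show that $K_J$ is $(q-1)$-open. Fix a set $Y$ of at most $q-1$ free tasks, and let $Z=X\cup Y$. For $\nu\in\mathbb N^r$ and $j_0\le j<j_1$, define
$$C_j(\nu)=Z@t_j+\sum_i\nu_i\,\lambda_j(i).$$
Following the lanes gives $C_j(\nu)\to^*C_{j'}(\nu)$ whenever $j_0\le j\le j'<j_1$.

The pair $(Z@t_j,\lambda_j)$ takes at most $(M+m)^m m^m\le L$ values. So two of the first $L+1$ arches end at blocks $\alpha<\beta<j_1$ with $C_\alpha=C_\beta$ as functions of $\nu$.

Let $(i,i')\in E(J)$. Blocks $\alpha+1,\dots,\beta$ contain an arch, and $|Y|<m$. Hence some free task $\tau\notin Y$ has colour $i$ in a block $j$ and colour $i'$ in a block $j'$, where $\alpha<j<j'\le\beta$. We can route one task from lane $i$ to lane $i'$ while all other lane tasks keep to their lanes:

1. In block $j$, use $K_j$ to send it from $\lambda_{j-1}(i)$ to the t-state of $\tau$ at time $t_j$.
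2. In blocks $j+1,\dots,j'-1$, use openness with the set $Y\cup\{\tau\}$, which has at most $q$ elements.
3. In block $j'$, use $K_{j'}$ to send it from the t-state of $\tau$ at time $t_{j'-1}$ to $\lambda_{j'}(i')$.

Writing $\mathbf e_i$ for a unit vector, we obtain, for every $\nu$,
$$C_\alpha(\nu+\mathbf e_i)\ \to^*\ C_\beta(\nu+\mathbf e_{i'})=C_\alpha(\nu+\mathbf e_{i'}).\tag{1}$$

Now take any list of pairs from $K_J$, and assign to each a rectangle $A_{j_0,i}\times B_{j_1,i'}$ from the definition of $K_J$ that contains it. Use block $j_0$ to send each first component to its lane $i$, and follow the lanes to $\alpha$. Apply (1) once for each listed pair with $i\ne i'$. Follow the lanes to $j_1-1$, and use block $j_1$ to reach the second components. This is the run required for openness. ∎

When the rectangles do not line up, we can reduce their number.

**Lemma 3.** *The whole run has a $(0,F)$-summary with $F<(M+m)^{3m^4}$.*

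*Proof.* Put $f_m=m^3$ and $f_{r-1}=(2L)^{m^2}f_r$. We prove the following for $r=m,m-1,\dots,0$.

> The run can be cut into intervals with $(r,f_r)$-summaries, of which all but the last are unions of $r$ rectangles.

For $r=m$, use the single steps, followed by an interval of length zero with the identity relation.

Assume the claim for some $r\ge1$, and set the last interval aside. For two adjacent intervals $j$ and $j+1$, form a bipartite graph on their rectangles, joining $i$ to $i'$ when $B_{j,i}\cap A_{j+1,i'}\ne\emptyset$. The composition of the two summaries is the union of $A_{j,i}\times B_{j+1,i'}$ over the edges of this graph.

Call the two intervals a *defective pair* if the graph has no perfect matching. By König's theorem it then has a vertex cover of size at most $r-1$. The edges at any one vertex together contribute a single rectangle, so the composition is a union of $r-1$ rectangles.

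Find the first defective pair. The intervals before it, if there are any, are joined by perfect matchings. After renumbering their rectangles, Lemma 2 applies to them with $q=r$. Compose the resulting summary with those of the defective pair. The result is $(r-1)$-open, is a union of $r-1$ rectangles, and misses at most
$$3f_r(2L)^{m(m-1)}+2f_r\le f_{r-1}$$
tasks. Merge these intervals into one and repeat on the intervals that follow. When no defective pair remains, apply Lemma 2 to any intervals left over and merge them with the interval set aside. The same bound on missed tasks holds, which proves the claim for $r-1$.

At $r=0$, if there is only one interval, it has the required summary with $F=f_0$. Otherwise the first summary is empty, so there are at most $f_0$ free tasks altogether, and the composition of all the summaries will do. Finally,
$$f_0=m^3(2L)^{m^3}\le(M+m)^{3+(2m+1)m^3}<(M+m)^{3m^4}.\qquad∎$$

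## 4 Reduction to a Bounded Number of Tasks

Lemma 3 shows that a multiplicity which is much larger than all smaller ones can be increased at will. The multiplicities of a minimal unreachable state therefore cannot have a large gap.

**Theorem 4.** *A system with $m\ge2$ t-states has arity at most*
$$D(m)=m^{(4m^4)^m}=2^{2^{O(m\log m)}}.$$
*Its minimal unreachable states can be enumerated in exponential work space.*

*Proof.* Let $x$ be a minimal unreachable state. Order the t-states so that $x(a_1)\le\dots\le x(a_m)$, and put $s_j=m+x(a_1)+\dots+x(a_j)$. We claim that
$$x(a_{j+1})\le s_j^{3m^4}\qquad(0\le j<m).$$

Suppose this fails for some $j$. By minimality, $x-a_m$ is reachable. Fix a run that reaches it from an initial state, and let $X$ be the set of tasks ending in $a_1,\dots,a_j$. Then $M+m=s_j$. Let $K$ be the summary given by Lemma 3.

For each $i>j$, at least $s_j^{3m^4}$ free tasks end in $a_i$, so $K$ does not miss all of them. Thus $K$ contains a pair $(c_i,a_i)$ with $c_i$ initial. Apply openness to the list containing $x(a_i)$ copies of this pair for each $i>j$. This gives a run from an initial state to $x$, a contradiction.

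It follows that $s_{j+1}\le s_j+s_j^{3m^4}\le s_j^{4m^4}$. Since $s_0=m$, we have $|x|\le s_m\le D(m)$.

A state of at most $D(m)$ tasks takes $2^{O(m\log m)}$ bits when multiplicities are written in binary. Steps preserve size, so by Savitch's theorem its reachability can be decided in exponential space. We enumerate these states and test each one, together with its substates of one task fewer. ∎

## 5 Example – Nested Counters

We now construct starvation-free systems of doubly exponential arity. We first show that blocking tasks can execute programs with an unreliable move instruction. We then write a program that makes the moves reliable.

A *program* has a finite set of *places*, which hold tokens and are initially empty. Its control is a finite directed graph of locations, including `start` and `halt`. Each edge carries one of three instructions:

- `skip` does nothing.
- `zero(a)` can be taken only if place $a$ is empty.
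- `move(a,b)` either transfers one token from $a$ to $b$ **or does nothing**. Here $b$ is a place, and $a$ is a place or an inexhaustible source `idle`.

We add a `skip` loop at every location. The *size* of a program is its total number of places, locations and edges.

The system $S(P)$ for a program $P$ has two kinds of task, *controllers* and *tokens*. A t-state consists of an *action* and a clock modulo $10$, and each action has a source and a target.

- A controller's action is an edge of $P$, with its two locations as source and target.
- A token's action is either `stay(a)` or `go(e)`. The action `stay(a)`, for $a$ a place or `idle`, has source and target $a$. The action `go(e)`, for an edge $e$ labelled `move(a,b)`, has source $a$ and target $b$.

The initial t-states are those with clock $0$ and source `start` or `idle`. Every step increments the clock. A step from an even clock keeps the action. A step from an odd clock chooses any action whose source is the target of the old one. Thus every t-state has a successor, and no task changes kind.

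The action `go(e)` *conflicts* with every edge other than $e$. The action `stay(a)` conflicts with the edges labelled `zero(a)`. Figure 1 defines blocking.

```
Let d in {-4,...,5} be clock(b) - clock(a) modulo 10.
T-state a is blocked by t-state b if one of the following holds.

(B1) d = -4.
(B2) a is a token, b is a controller, and d is 0 or 2.
(B3) a is a token with even clock, b is a controller, d = 1,
     and the action of a conflicts with the edge of b.
(B4) a and b are tokens with go actions, a has even clock, and d = 1.
```
*Figure 1: The blocking relation of $S(P)$*

The purpose of (B2) is that a token which falls two steps behind can never catch up. A wrong choice of action therefore leaves a permanent trace without stopping any task.

For a location $l$, a valuation $\mu$ of the places and $j\ge0$, let $\langle l,\mu\rangle_j$ be the following state. All clocks are $0$, there are $j$ controllers on the added `skip` loop at $l$, and there are $\mu(a)$ tokens with action `stay(a)` for each place $a$.

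**Lemma 5.** *The system $S(P)$ is starvation-free, and its number of t-states is linear in the size of $P$. For $j\ge1$, the state $\langle l,\mu\rangle_j$ is reachable if and only if $P$ can reach $l$ with valuation $\mu$.*

*Proof.* The size bound is immediate. Call the number of steps a task has taken its *age*. By induction using (B1), any two ages differ by at most $4$. So $d$ is always the true difference of ages.

*Progress.* Draw an arc from each task to each task that blocks it, with weight $d$. The weights around any cycle sum to zero.

A (B4) arc ends at a token with odd clock, which has no outgoing (B3) or (B4) arc. A (B2) or (B3) arc ends at a controller, whose outgoing arcs are all (B1) arcs. So a path without (B1) arcs has at most two arcs and weight at most $3$. Every cycle would therefore contain a (B1) arc and, since each such arc has weight $-4$, would have negative weight. Hence there is no cycle.

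If one task steps only finitely often in a fair run, the bound on age differences makes all tasks do so. By fairness, every task is blocked in the final state. This gives a cycle, which is impossible.

*From the program to the system.* Pad a computation with `skip` loops at $l$ until its length is a multiple of five. Use one token task for each token that it draws from `idle`. Simulate each instruction by two rounds, in each of which all controllers step and then all tokens step. A token transferred by the instruction uses the corresponding `go` action, and all other tokens use `stay`. No rule blocks any of these steps.

*From the system to the program.* By Lemma 1 we may take $j=1$. For any token, let $\delta$ be the controller's age minus the token's age. By (B2), $\delta$ is never negative, and once $\delta\ge2$ this remains true. At the end $\delta=0$. Hence $\delta\in\{0,1\}$ throughout, and the token steps only when $\delta=1$.

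Let $2R$ be the common final age, and let $\rho<R$. Every token steps from age $2\rho$ to $2\rho+1$ while the controller has age $2\rho+1$. By (B3), its action does not conflict with the controller's edge. At most one token has a `go` action at this age, because the first to step cannot pass the controller and would block the second by (B4). So the token actions at age $2\rho$ execute the controller's instruction. These $R$ instructions form a computation ending at $l$ with valuation $\mu$. ∎

We now define the program. Put
$$N_1=1,\qquad N_{i+1}=\binom{N_i+2}{2},$$
which gives $1,3,10,66,2278,\dots$. Since $N_{i+1}/2\ge(N_i/2)^2$ and $N_3/2\ge4$, we have $N_n\ge2^{2^{n-2}}$ for $n\ge3$.

*Pool $i$* has main places $u_i,v_i,w_i$ and a primed copy of each. Figure 2 gives the program fragments. Choices are nondeterministic, and `loop` runs its body any number of times, including zero. The only effect of a completed `flush(a,b)` is to transfer all tokens of $a$ to $b$, and it can always be completed.

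```
flush(a,b):  loop { move(a,b) }; zero(a)

RESET_0:     skip
TICK_0:      (no path from entry to exit)

RESET_i:     flush(a, v_i) for each main place a of pool i other than v_i

COPY_i:      RESET_{i-1};
             loop { TICK_{i-1};
                    choose a main place a of pool i; move(a, a') };
             zero(a)      for each main place a of pool i;
             flush(a', a) for each main place a of pool i

TICK_i:      either { move(u_i, w_i') }
             or     { flush(w_i, u_i); move(v_i, u_i') };
             COPY_i

LOAD:        loop { move(idle, v_i) } for i = 1,...,n
GATHER:      RESET_i                  for i = 1,...,n
```
*Figure 2: The nested counters*

Each `COPY` contains just one occurrence of the `TICK` below it. So $\mathtt{COPY}_i$ has size $O(i)$ when written out in full.

Call a valuation *$i$-exact* if each pool $j\le i$ holds exactly $N_j$ tokens, all in its main places. The fragments with index $i$ preserve the total of every pool and do not touch pools above $i$.

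**Lemma 6.** *For every $i\ge1$ the following hold.*

*(a) From an $(i-1)$-exact valuation, $\mathtt{COPY}_i$ can be completed if and only if the main places of pool $i$ hold fewer than $N_i$ tokens in total. On completion the valuation is $(i-1)$-exact, each main place $a$ of pool $i$ holds the former contents of $a$ and $a'$, and $a'$ is empty.*

*(b) A completed $\mathtt{TICK}_i$ preserves $i$-exactness. From an $i$-exact valuation, after $\mathtt{RESET}_i$, it can be completed $N_{i+1}-1$ times in succession, and no more.*

*Proof.* Statement (b) also holds for $i=0$, since $N_1-1=0$. Assume (b) for $i-1$.

The loop in $\mathtt{COPY}_i$ can then run any number of times up to $N_i-1$, and no more. Each iteration can remove one token from the main places of pool $i$, and never removes more than one. These places must be empty after the loop. This proves (a).

Now start $\mathtt{TICK}_i$ from an $i$-exact valuation. If its move into a primed place does nothing, then $N_i$ tokens remain in the main places, and by (a) the fragment cannot be completed. If that move transfers a token, it can be completed. The possible effects on $(v_i,u_i,w_i)$ are therefore exactly
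$$(v,u,w)\mapsto(v,\,u-1,\,w+1)\quad\text{if }u>0,$$
$$(v,u,w)\mapsto(v-1,\,u+w+1,\,0)\quad\text{if }v>0.$$

Both preserve $i$-exactness and decrease $(v,u)$ lexicographically. Among the pairs of naturals with $v+u\le N_i$, the first effect gives the immediate predecessor when $u>0$, and the second does so when $u=0$. There are $\binom{N_i+2}{2}=N_{i+1}$ such pairs, and $\mathtt{RESET}_i$ produces the largest. This proves (b). ∎

To allow for auxiliary variables, consider multisets over $Q\times\{0,1\}^b$. A *description with $k$ tasks and $b$ bits* is a condition on such multisets of size at most $k$. It is *exact* if a state is reachable precisely when its tasks can be given bit strings so that every substate of at most $k$ tasks meets the condition. We put no restriction on how the bit strings are chosen or updated.

**Theorem 7.** *For every $n\ge3$ there is a starvation-free system with $O(n)$ t-states and arity at least $2^{2^{n-2}}$. Every exact description of its reachable states with $k$ tasks and $b$ bits satisfies $k\,2^b\ge2^{2^{n-2}}$.*

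*Proof.* Let $P$ be the program $\mathtt{LOAD};\ \mathtt{COPY}_n;\ \mathtt{GATHER}$, ending at `halt`. Let $\mu_h$ put $N_i$ tokens in $v_i$ for each $i<n$, put $h$ tokens in $v_n$, and leave the other places empty. Pool totals do not change after `LOAD`. So by Lemmas 5 and 6(a), the state $x_h=\langle\mathtt{halt},\mu_h\rangle_1$ of $S(P)$ is reachable if and only if $h<N_n$.

Take a minimal unreachable substate of $x_{N_n}$. It contains all $N_n$ tokens in $v_n$, since otherwise it would be a substate of the reachable state $x_{N_n-1}$. The arity is therefore at least $N_n$.

Given an exact description, choose bit strings for $x_{N_n-1}$ that satisfy it. Suppose $k$ of the tokens in $v_n$ carry the same string. Adding another token with that string creates no new substate of size at most $k$, so the description would admit $x_{N_n}$. Hence $N_n-1\le(k-1)2^b$, which gives $k\,2^b\ge N_n$. ∎

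In particular, an exact description by single tasks and pairs needs at least $2^{n-2}-1$ auxiliary bits per task.

## 6 Further Consequences and Considerations

The task-level refinements of [1] relate two systems by applying a map `t-map` to each task. A map that preserves initial states, and matches steps up to stuttering, sends reachable states to reachable states. We conclude by determining the cost of checking this last property.

An instance of *state containment* consists of systems $S$ and $S'$, given by explicit tables, and a map $\phi$ from the t-states of $S$ to those of $S'$. It asks whether $\phi(x)$ is reachable in $S'$ for every reachable state $x$ of $S$, of any size.

**Theorem 8.** *State containment is EXPSPACE-complete, even for starvation-free systems. There are starvation-free instances with $O(n^2)$ t-states in which containment fails, but holds for all states of fewer than $2^{2^{n-2}}$ tasks.*

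*Proof.* Let $S'$ have $m'$ t-states, and let $x$ be a counterexample. By Theorem 4, $\phi(x)$ has an unreachable substate of at most $D(m')$ tasks. By Lemma 1, the corresponding substate of $x$ is again a counterexample. States of this size can be enumerated and tested in exponential space.

For hardness we use the standard simulation of Turing machines by counter machines [12]. It is EXPSPACE-hard to decide whether a three-counter machine halts from zero counters, given $k$ in unary and the promise that no counter exceeds $2^{2^k}$.

Put $n=k+4$, so that $N_n>3\cdot2^{2^k}$. Give pool $n$ the main places $v_n,c_1,c_2,c_3$. Lemma 6(a) is unaffected by this change, and we do not use $\mathtt{TICK}_n$. Translate the machine into a fragment `MACHINE` as follows:

- An increment of $c$ becomes $\mathtt{move}(v_n,c');\ \mathtt{COPY}_n$.
- A decrement of $c$, which requires $c>0$, becomes $\mathtt{move}(c,v_n');\ \mathtt{COPY}_n$.
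- A zero test of $c$ becomes $\mathtt{zero}(c)$.

From an $n$-exact valuation, Lemma 6(a) shows that each of the first two fragments can be completed exactly when its move transfers a token. So from such a valuation the translation is faithful.

Define two programs:

- $P$ runs `LOAD`, then $\mathtt{move}(v_i,v_i');\ \mathtt{COPY}_i$ for $i=1,\dots,n$ in turn, then `GATHER`.
- $P'$ runs `LOAD`, then any one of $\mathtt{COPY}_1,\dots,\mathtt{COPY}_n,\mathtt{MACHINE}$, then `GATHER`.

Say that a program *accepts* $z\in\mathbb N^n$ if it can halt with $z_i$ tokens in each $v_i$ and all other places empty. Let $z^*=(N_1,\dots,N_n)$. By Lemma 6(a), $P$ accepts $z^*$, and $P'$ accepts $z^*$ if and only if the machine halts.

Suppose $P$ accepts some $z\ne z^*$, and let $i$ be the first index at which they differ. The lower pools are exact, so Lemma 6(a) gives $z_i\le N_i$, and hence $z_i<N_i$. Then $P'$ accepts $z$ through its branch $\mathtt{COPY}_i$. Thus $z^*$ is the only vector that $P$ can accept and $P'$ reject.

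Let $S=S(P)$. Let $S'$ be $S(P')$ with two additional initial t-states $\bot$ and $\bot'$, which step to each other and neither block nor are blocked. Both systems are starvation-free. Let $\phi$ send the following t-states with clock $0$ to their counterparts in $S'$: the controller on the `skip` loop at `halt`, and the tokens $\mathtt{stay}(v_i)$. Let it send every other t-state to $\bot$.

Tasks in $\bot$ do not affect reachability in $S'$. By Lemma 1, we may delete from any counterexample the tasks that are mapped to $\bot$. What remains has the form $\langle\mathtt{halt},z\rangle_j$.

If $j=0$, its image is reachable: simulate `LOAD` and delete the controller. If $j\ge1$, Lemma 5 shows that it is a counterexample exactly when $P$ accepts $z$ and $P'$ does not. Containment therefore holds if and only if the machine halts, and the construction takes polynomial time.

For the last statement, take any $n\ge3$ and omit the branch `MACHINE`. Both systems then have $O(n^2)$ t-states. Containment fails, and every counterexample contains the $N_n$ tokens of pool $n$. ∎

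The upper bound uses only one property of blocking: a legal step stays legal when the other tasks are deleted or duplicated. Theorem 4 therefore also holds for identical tasks with conjunctive guards attached to individual transitions.

The lower bounds concern exact descriptions and comparisons between systems. They do not affect safety properties of a fixed number of tasks, for which the invariant of Section 2 suffices. We have not closed the gap between $m$ and $m\log m$ in the top exponent.
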